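# Factor-Augmented Two-Way Mean Group Estimators for Heterogeneous Panel Models with Correlated Loadings and Fixed $T$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the average slope in a short panel with $K$ regressors, two-way fixed effects and interactive fixed effects, where both the slopes and the factor loadings may depend on the regressors in an unspecified way. Lu and Su (2025) prove a stable central limit theorem for this model when the loadings are mean independent of the regressors. We remove that restriction for continuously distributed regressors. If an unknown number $r\ge1$ of factors have correlated loadings, an explicit estimator is $\sqrt N$-consistent and asymptotically mixed normal as soon as $T\ge K+2r+2$. With uncorrelated loadings it equals their estimator with probability approaching one. Given an upper bound $R$ on $r$, a second estimator and a confidence interval achieve the $\sqrt N$ rate uniformly, however weak the factors, when $T\ge K+2R+3$. We prove that neither threshold can be lowered.

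**Key words:** Correlated random coefficients; Interactive fixed effects; Mean group estimator; Stable convergence; Weak factors.

## 1 Introduction

Units in economic panels seldom respond to a regressor in the same way, and the size of the response is often related to the regressor itself (Pesaran and Smith, 1995; Graham and Powell, 2012). Units also differ in their exposure to common shocks, and this exposure may be related to the regressor too. We ask whether the average response can be estimated from a fixed number of periods when neither relation is modeled, and how many periods this takes.

The model is
$$
y_{it}=\beta_i'x_{it}+\alpha_{i\cdot}+\alpha_{\cdot t}+\lambda_i'f_t+u_{it},\qquad i=1,\dots,N,\quad t=1,\dots,T, \tag{1.1}
$$
where $x_{it}$ is a $K\times1$ vector of strictly exogenous regressors and only $(y_{it},x_{it})$ is observed. The target is $\beta^0=E(\beta_i)$. Lu and Su (2025) fit the slopes and the additive effects by least squares and average the fitted slopes. Their Theorem 3.1 is a stable central limit theorem (CLT) for this two-way mean group (TW-MG) estimator $\hat\beta^{MG}$. It requires that the conditional mean of $\lambda_i$ not vary with the regressors, and they point out that no accepted fixed-$T$ method covers the remaining case. In that case $\hat\beta^{MG}$ is generally inconsistent; see Remark 2.1.

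Our setting has three features. First, the conditional means of $\beta_i$ and $\lambda_i$ given the regressors are measurable functions restricted only by moment bounds. Second, the regressors need not have a factor structure, and no rank condition is placed on the loadings. Third, only factors with correlated loadings count toward the required number of periods. In exchange, we assume conditionally i.i.d. units and continuously distributed regressors.

We make three contributions. First, we extend the stable CLT, with feasible inference, to correlated loadings (Theorems 3.1 and 3.2). Exterior products turn the moment conditions for the factors into linear equations, and we show that these equations have no spurious solutions. The estimator therefore needs only eigenvectors and least squares. Second, we construct an estimator and a confidence interval whose guarantees are uniform over the data generating process (DGP), including DGPs with factors too weak to be detected (Theorem 4.1). Third, we show that the numbers of periods used in these results are the smallest possible (Theorem 4.2). When at most $R\ge1$ factors have correlated loadings, the results are as follows.

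| Periods | At each fixed DGP | Minimax error |
|---|---|---|
| $T\le K+2R+1$ | $\beta^0$ need not be identified | does not vanish |
| $T=K+2R+2$ | $\sqrt N$ stable CLT | between $\sqrt{\log N/N}$ and $\log N/\sqrt N$ |
| $T\ge K+2R+3$ | $\sqrt N$ stable CLT | $1/\sqrt N$ |

The closest earlier work, besides Lu and Su (2025), is Chamberlain (1992). He obtains efficiency bounds for random coefficient models whose design depends on a finite-dimensional parameter. This covers (1.1) when the factors are known in number and identified, and our starting moment condition is his; see also Arellano and Bonhomme (2012). We add global identification from primitive conditions, an unknown number of factors, and uniformity. Brown (2024) gives a fixed-$T$ mean group estimator with interactive effects under common correlated effects assumptions, which place a factor structure on the regressors. Westerlund and Kaddoura (2022) require slopes that are uncorrelated with the regressors. Ahn, Lee and Schmidt (2013) and Hayakawa and Yamagata (2026) treat common slopes, and Armstrong, Weidner and Zeleneev (2022) allow weak factors with common slopes and large $T$. Graham and Powell (2012), Pesaran and Yang (2026) and Chen, Jin and Ren (2026) deal with units whose regressors barely move, in models without latent factors in the outcome equation. We borrow trimming from that literature. Other borrowed devices are credited where they appear.

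Section 2 describes the estimator and Section 3 gives its asymptotic theory. Section 4 contains the uniform results and the lower bounds. Section 5 concludes. All proofs are in the appendix.

*Notation.* Put $n=T-1$, and let $\mathbb E_N$ be the average over $i\le N$. We write $\|A\|$ for the Frobenius norm, $A^+$ for the Moore–Penrose inverse, $\mu_{\min}(A)$ for the smallest eigenvalue, and $e_j$ for a coordinate vector. For a subspace $G\subset\mathbb R^n$, $\mathbb M_G$ is the projection onto $G^\perp$. The set $\mathcal G_q$ of subspaces of dimension at most $q$ is compact under $\rho(G,G')=\|\mathbb M_G-\mathbb M_{G'}\|$. The $k$th exterior power of $\mathbb R^n$ is $\Lambda^k\cong\mathbb R^{\binom nk}$, with $\Lambda^0=\mathbb R$. The product $v_1\wedge\dots\wedge v_k$ lists the $k\times k$ minors of $(v_1,\dots,v_k)$, and its norm is the volume spanned by these vectors.

## 2 Model, Estimation and Inference Procedure

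### 2.1 Model

Let $\mathcal C$ be the sigma-field of common shocks, which include the time effects and $F=(f_1,\dots,f_T)'$. Unless we say otherwise, expectations are conditional on $\mathcal C$, including the one defining $\beta^0$.

Let $H$ be a $T\times n$ matrix whose columns are orthonormal and orthogonal to the vector of ones. Stack unit $i$'s variables as $\mathbf y_i,\mathbf x_i,\mathbf u_i$, and put $Y_i=H'\mathbf y_i$ and $X_i=H'\mathbf x_i$. If $E(\mathbf u_i|X_i)=0$, then
$$
Y_i=\tau+X_i\beta_i+g_i+\varepsilon_i,\qquad E(g_i)=0,\quad E(\varepsilon_i|X_i)=0, \tag{2.1}
$$
where $\tau=H'\{(\alpha_{\cdot1},\dots,\alpha_{\cdot T})'+FE\lambda_i\}$ and
$$
g_i=H'F\{E(\lambda_i|X_i)-E\lambda_i\},\qquad \varepsilon_i=H'\mathbf u_i+H'F\{\lambda_i-E(\lambda_i|X_i)\}.
$$
Let $S^0$ be the column space of $E(g_ig_i')$, which is the smallest subspace containing $g_i$ almost surely (a.s.). We call $r=\dim S^0$ the number of factors with correlated loadings. Uncorrelated loadings give $r=0$, whatever the dimension of $f_t$.

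**Remark 2.1 (Inconsistency of the TW-MG estimator).** Let $K=1$ and $T\ge4$, with one factor and $f=H'F\ne0$. Let $X_i=f\lambda_i+v_i$, where $\lambda_i$ and $v_i$ are independent and standard normal. Then $g_i=ff'X_i/(1+\|f\|^2)$, and the asymptotic bias of $\hat\beta^{MG}$ is $E[(f'X_i)^2/\|X_i\|^2]/(1+\|f\|^2)>0$.

### 2.2 Estimation procedure

We first define the TW-MG estimator that treats a given subspace $G$ as a set of observed factors. Let $s_i(G)$ be the smallest singular value of $\mathbb M_GX_i$, and put
$$
W_i(G)=(\mathbb M_GX_i)^+,\qquad M_i(G)=\mathbb M_G-\mathbb M_GX_iW_i(G).
$$
Thus $M_i(G)$ projects off both $G$ and the columns of $X_i$. Let $d(u)=\min\{1,(u-1)_+\}$ and $h=N^{-1/5}$. We give unit $i$ the weight $d_i(G)=d(s_i(G)/h)$, except that $d_i(\{0\})=1$. Dropping the argument $G$ where convenient, set $\bar W=\mathbb E_N[d_iW_i]$, $\bar M=\mathbb E_N[d_iM_i]$ and
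$$
\hat\tau(G)=\bar M^+\mathbb E_N[d_iM_iY_i],\qquad \hat\beta(G)=\mathbb E_N\big[d_iW_i\{Y_i-\hat\tau(G)\}\big]. \tag{2.2}
$$
By partitioned regression, $\hat\beta(\{0\})=\hat\beta^{MG}$.

Next we estimate $S^0$. Let $\xi_i$ be the exterior product of the columns of $X_i$, scaled to unit length, and let $\omega_*$ be the exterior product of a basis of $S^0$, with $\omega_*=1$ if $r=0$. Since $\xi_i\wedge X_i\beta_i=0$ and $g_i\wedge\omega_*=0$,
$$
E\big[\xi_i\wedge(Y_i\wedge\omega_*-\tau\wedge\omega_*)\,\big|\,X_i\big]=0. \tag{2.3}
$$
This equation is linear in the pair $(\omega_*,\tau\wedge\omega_*)$. For $k=0,\dots,n-K$ and $\theta=(\omega,\nu)\in\Lambda^k\times\Lambda^{k+1}$, define matrices $D_{ik}$ and $\hat A_k$ by
$$
D_{ik}\theta=\xi_i\wedge(Y_i\wedge\omega-\nu),\qquad \hat A_k=\frac1{N^2}\sum_{i,j=1}^N\kappa(X_i,X_j)D_{ik}'D_{jk},
$$
where $\kappa(x,\tilde x)=\exp(-\|x-\tilde x\|^2/2)$. Let $S(\theta)$ be the span of the eigenvectors belonging to the $k$ smallest eigenvalues of the quadratic form $v\mapsto\|v\wedge\omega\|^2$ on $\mathbb R^n$. The procedure has three steps.

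1. Let $\hat r$ be the smallest $k$ with $\mu_{\min}(\hat A_k)\le N^{-1/2}$. It exists because $\hat A_{n-K}=0$.
2. Let $\hat\theta$ be a unit eigenvector for the smallest eigenvalue of $\hat A_{\hat r}$, and put $\hat S=S(\hat\theta)$.
3. The factor-augmented estimator is $\hat\beta^{FA}=\hat\beta(\hat S)$.

**Remark 2.2 (Origins of the criterion).** The kernel converts a conditional moment restriction into one quadratic form, as in Bierens (1982) and Lavergne and Patilea (2013). Solving incidence conditions linearly in Plücker coordinates is familiar in multiview geometry (Avidan and Shashua, 2000). We do not force $\omega$ to be a product of vectors, so we must show that the relaxation creates no new solutions. Lemma A.1 does this.

### 2.3 Inference procedure

Define
$$
\hat\chi_i(G)=d_i(W_i-\bar W\bar M^+M_i),\qquad \hat\psi_i(G)=\hat\chi_i(G)\{Y_i-\hat\tau(G)\}-\hat\beta(G).
$$
To account for the estimation of $S^0$, put
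$$
\hat\varphi_i=-(\hat A_{\hat r}+\hat\theta\hat\theta')^{+}\Big[\frac1N\sum_{j=1}^N\kappa(X_i,X_j)D_{j\hat r}\Big]'D_{i\hat r}\hat\theta .
$$
Following Newey and McFadden (1994), let $\hat B$ be the numerical derivative with $j$th column
$$
\tfrac12N^{1/4}\big\{\hat\beta(S(\hat\theta+N^{-1/4}e_j))-\hat\beta(S(\hat\theta-N^{-1/4}e_j))\big\}.
$$
Set $\hat\zeta_i=\hat\psi_i(\hat S)+\hat B\hat\varphi_i$ and $\hat\Omega=\mathbb E_N[\hat\zeta_i\hat\zeta_i']$. For a fixed $\ell\ne0$, the level $1-\alpha$ interval for $\ell'\beta^0$ is
$$
\ell'\hat\beta^{FA}\pm z_{\alpha/2}(\ell'\hat\Omega\ell/N)^{1/2},
$$
where $z_{\alpha/2}$ is the standard normal critical value.

## 3 Asymptotic Properties of $\hat\beta^{FA}$

### 3.1 Basic assumptions

Let $V_i=1+\|\beta_i\|+\|g_i\|+\|\varepsilon_i\|$.

**Assumption 3.1.** Given $\mathcal C$, the vectors $(\mathbf x_i,\beta_i,\lambda_i,\mathbf u_i)$ are i.i.d., $\lambda_i$ and $\mathbf u_i$ are integrable, and $E(\mathbf u_i|X_i)=0$.

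**Assumption 3.2.** For a finite $L$, which may depend on $\mathcal C$:

(i) $X_i$ has a Lebesgue density $\pi$ with $\pi(x)E(V_i^4|X_i=x)\le L(1+\|x\|)^{-nK-1}$;

(ii) $\operatorname{Var}(Y_i|X_i)\ge L^{-1}\mathbb I_n$.

Serial correlation and heteroskedasticity are allowed, and $\pi$ need not be smooth or bounded below. For an example of part (i), let $X_i=\Xi_i+v_i$, where $v_i$ is nonsingular Gaussian and independent of $(\Xi_i,\beta_i,\lambda_i,\mathbf u_i)$, and the latter vector has all moments. The bound then follows from $1+\|x\|\le(1+\|x-\Xi_i\|)(1+\|\Xi_i\|)$. Here $\Xi_i$ may depend on $(\beta_i,\lambda_i)$ in any way.

**Remark 3.1 (The role of continuous regressors).** Some continuity is unavoidable once loadings may be correlated. Suppose $X_i$ has an atom $x^*$. Add $b\,\mathbf 1\{X_i=x^*\}$ to $\beta_i$, and introduce the factor $Hx^*b$ with loading $-\mathbf 1\{X_i=x^*\}$. This changes $\beta^0$ and leaves $Y_i$ unchanged, for every $T$.

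### 3.2 Asymptotic normality of $\hat\beta^{FA}$

Define the population quantities
$$
\chi_i(G)=W_i-E[W_i]\,E[M_i]^+M_i,\qquad \psi_i(G)=\beta_i-\beta^0+\chi_i(G)\varepsilon_i .
$$
Let $\theta^0$ be $(\omega_*,\tau\wedge\omega_*)$ scaled to unit length. Put
$$
\bar D(x)=E[\kappa(x,X_j)D_{jr}],\qquad A=E[\bar D(X_i)'D_{ir}],\qquad \varphi_i=-A^+\bar D(X_i)'D_{ir}\theta^0 .
$$
Let $B$ be the Jacobian at $\theta^0$ of $\theta\mapsto E[\chi_i(S^0)\mathbb M_{S(\theta)}g_i]$, and let $\zeta_i=\psi_i(S^0)+B\varphi_i$. Finally, let $\mathcal F$ be generated by $\mathcal C$ and $\{(\mathbf x_i,\beta_i,\lambda_i,\mathbf u_i)\}_{i\ge1}$. For stable convergence, see Häusler and Luschgy (2015).

**Theorem 3.1.** *Let Assumptions 3.1–3.2 hold and let $T\ge K+\max\{2r+2,3\}$ a.s. Then $P(\hat r=r)\to1$ and*
$$
\sqrt N(\hat\beta^{FA}-\beta^0)=\frac1{\sqrt N}\sum_{i=1}^N\zeta_i+o_p(1)\ \to\ \Omega^{1/2}\mathbb Z\qquad\mathcal F\text{-stably},
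$$
*where $\Omega=E(\zeta_i\zeta_i'|\mathcal C)$ is a.s. positive definite and $\mathbb Z\sim N(0,\mathbb I_K)$ is independent of $\mathcal F$.*

The next result shows that the extension has no asymptotic cost under uncorrelated loadings. It uses neither identical distributions nor a density.

**Proposition 3.1.** *Suppose $\hat\beta^{MG}$ is well defined. Suppose that, for a $\mathcal C$-measurable $\lambda^0$ and conditionally on $\mathcal C$ and all regressors, the errors $\mathbf u_i^\dagger=F(\lambda_i-\lambda^0)+\mathbf u_i$ are independent across $i$ with mean zero, and their second moments have an $O_p(1)$ average. Then $P(\hat\beta^{FA}=\hat\beta^{MG})\to1$.*

Hence every limit theorem for $\hat\beta^{MG}$ in that setting also holds for $\hat\beta^{FA}$.

**Remark 3.2 (Comparison of the numbers of periods).** Assumption 3.2(i) of Lu and Su (2025) bounds the average of $\|(X_i'X_i)^{-1}\|^2$. With standard normal regressors, each diagonal entry of $(X_i'X_i)^{-1}$ is the inverse of a chi-square variable with $T-K$ degrees of freedom. That assumption therefore needs $T\ge K+5$; Pesaran and Yang (2026, Example 1) make this calculation for $K=1$. Theorem 3.1 allows a factor with correlated loadings already at $T=K+4$.

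### 3.3 Asymptotic inference on $\beta^0$

**Theorem 3.2.** *Under the conditions of Theorem 3.1,*

(i) $\hat\Omega=\Omega+o_p(1)$;

(ii) $(\ell'\hat\Omega\ell)^{-1/2}\sqrt N\,\ell'(\hat\beta^{FA}-\beta^0)\overset d\to N(0,1)$.

## 4 Uniform Estimation and Inference

Theorem 3.1 holds the DGP fixed. If $g_i$ is small relative to the threshold in Step 1, that step can miss a factor which still causes a bias much larger than $N^{-1/2}$. We now give a procedure that does not need to detect the factors.

We treat $\mathcal C$ as fixed. Let $\mathcal P(R,L)$ be the set of DGPs with $r\le R$ that satisfy Assumptions 3.1–3.2 with constant $L$. This class puts no lower bound on the nonzero eigenvalues of $E(g_ig_i')$.

### 4.1 Estimation and inference procedure

Let $R\ge1$. For an $R$-dimensional subspace $S$, put $\mathcal G(S)=\{G\in\mathcal G_{2R}:G\supset S\}$ and
$$
J_N(S)=\sup_{G\in\mathcal G(S)}\|\hat\beta(G)-\hat\beta(S)\| .
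$$
Choose $\tilde S$ with $J_N(\tilde S)\le\inf_SJ_N(S)+N^{-1/2}$, and define
$$
\tilde\beta=\hat\beta(\tilde S). \tag{4.1}
$$
In words, we choose $R$ factors such that adding any $R$ further factors moves the estimate as little as possible. Among the enlargements of $\tilde S$ is $\tilde S+S^0$, which removes the bias. The criterion is semialgebraic in the data and $\mathbb M_S$, so a measurable choice exists (van den Dries, 1998, Chapter 6).

For inference, take two disjoint subsamples of size $N'=\lfloor N/2\rfloor$ and use $h=N'^{-1/5}$ in both. Compute $\tilde S^{(1)}$ from the first. From the second, compute $\hat\beta^{(2)}(G)$ and the average $\hat\sigma^2(G)$ of $\{\ell'\hat\psi_i^{(2)}(G)\}^2$. Let $CI$ be the smallest closed interval containing all the intervals
$$
I(G)=\ell'\hat\beta^{(2)}(G)\pm z_{\alpha/2}\,\hat\sigma(G)/\sqrt{N'},\qquad G\in\mathcal G(\tilde S^{(1)}).
$$
Neither procedure uses $L$.

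Combining estimators built for pairs of models is an idea from minimax estimation over finite unions of convex sets (Cai and Low, 2004; Juditsky and Nemirovski, 2018). Unions of Wald intervals are used with invalid instruments by Kang, Lee, Cai and Small (2022). In our problem the models form a continuum, and for every unit there is a $G$ that makes its regression singular.

### 4.2 Asymptotic properties

We say that $Z_N=O_p(a_N)$ uniformly if $\lim_{b\to\infty}\limsup_N\sup_{P\in\mathcal P(R,L)}P(\|Z_N\|>ba_N)=0$.

**Theorem 4.1.** *Let $R\ge1$.*

(i) *If $T\ge K+2R+3$, then $\tilde\beta-\beta^0=O_p(N^{-1/2})$ uniformly.*

(ii) *If $T\ge K+2R+3$, then $\liminf_N\inf_{P\in\mathcal P(R,L)}P(\ell'\beta^0\in CI)\ge1-\alpha$, and the length of $CI$ is $O_p(N^{-1/2})$ uniformly.*

(iii) *If $T=K+2R+2$ and $h=N^{-1/4}$ is used, then $\tilde\beta-\beta^0=O_p(N^{-1/2}\log N)$ uniformly.*

### 4.3 Lower bounds on the number of periods

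**Theorem 4.2.** *Let $R\ge0$ and $T>K$. There are positive constants $L_0$ and $c$, depending only on $(T,K)$, such that the following statements hold for $L\ge L_0$.*

(i) *If $T\le K+2R+1$, two members of $\mathcal P(R,L)$ give the same distribution of $(\mathbf y_i,\mathbf x_i)$ and different values of $\beta^0$.*

(ii) *Let $a_N=\sqrt{\log N/N}$ if $T=K+2R+2$, and $a_N=N^{-1/2}$ if $T\ge K+2R+3$. For every $N\ge3$ and every estimator $\check\beta$,*
$$
\sup_{P\in\mathcal P(R,L)}P\big(\|\check\beta-\beta^0\|\ge ca_N\big)\ge1/4 .
$$

For $R\ge1$ and $L\ge L_0$, it follows that $\beta^0$ is identified throughout $\mathcal P(R,L)$ if and only if $T\ge K+2R+2$. It can be estimated uniformly at rate $\sqrt N$ if and only if $T\ge K+2R+3$. The term $2R$ arises because two competing explanations of the data can each use $R$ factors of their own.

## 5 Conclusion

Mean group estimation with fixed $T$ does not require uncorrelated loadings. With continuous regressors, each factor with correlated loadings costs two periods, and uniform $\sqrt N$ inference needs one period more than identification does.

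Three questions remain open. At $T=K+2R+2$, our upper and lower bounds differ by a factor $\sqrt{\log N}$. We have not sought semiparametric efficiency. We have also not studied finite-sample performance, or algorithms for the fixed-dimensional but nonconvex problem behind (4.1).

# Appendix

Section A proves the main results from Lemmas A.1–A.3, which are proved in Section B. We argue conditionally on $\mathcal C$. Conditional convergence in probability implies unconditional convergence by dominated convergence. The constants $c,C\in(0,\infty)$ depend only on $(T,K,L)$. In Lemmas A.2, A.3, B.2 and B.3, the DGP may change with $N$, subject to Assumptions 3.1–3.2 with a fixed $L$.

## A Proofs of the Main Results

### A.1 Proofs of Theorem 3.1 and Proposition 3.1

**Proof of Theorem 3.1.** *Step 1: the rank and the eigenvector.* Fix $k\le r$. Let $\mathcal H$ be the $L^2$ space of functions from $(\mathbb R^{nK},N(0,\mathbb I))$ to the complexification of $\Lambda^{K+k+1}$, viewed as a real Hilbert space. Define linear maps into $\mathcal H$ by
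$$
(\Gamma_i\theta)(a)=\exp(\mathrm i\,a'\operatorname{vec}X_i)\,D_{ik}\theta,\qquad \hat\Gamma=\mathbb E_N\Gamma_i,\qquad\Gamma=E\Gamma_i .
$$
Then $\Gamma_i^*\Gamma_j=\kappa(X_i,X_j)D_{ik}'D_{jk}$, so $\hat A_k=\hat\Gamma^*\hat\Gamma$. Since $\xi_i\wedge X_i\beta_i=0$, we have $\|D_{ik}\|\le C(1+\|\tau\|)V_i$. Chebyshev's inequality gives $\hat\Gamma-\Gamma=O_p(N^{-1/2})$.

By uniqueness of Fourier transforms, $\Gamma\theta=0$ if and only if $E(D_{ik}\theta|X_i)=0$ a.s. By Lemma A.1, $\Gamma^*\Gamma$ is positive definite for $k<r$. For $k=r$ it equals $A$, and its null space is spanned by $\theta^0$. Also $\mu_{\min}(\hat A_r)\le\|\hat\Gamma\theta^0\|^2=O_p(N^{-1})$. Hence $P(\hat r=r)\to1$, and we take $k=r$ from now on.

Since $S(-\theta)=S(\theta)$, we may assume $\hat\theta'\theta^0\ge0$. The first-order expansion of the eigenvector of a simple eigenvalue gives
$$
\hat\theta-\theta^0=-A^+\hat A_r\theta^0+O_p(N^{-1})=-A^+\Gamma^*\hat\Gamma\theta^0+O_p(N^{-1})=\mathbb E_N\varphi_i+O_p(N^{-1}). \tag{A.1}
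$$
Here $\varphi_i$ has mean zero and finite variance.

*Step 2: the expansion.* Write $\theta^0=(\omega^0,\tau\wedge\omega^0)$. The form $v\mapsto\|v\wedge\omega^0\|^2$ has matrix $\|\omega^0\|^2\mathbb M_{S^0}$. Its $r$ smallest eigenvalues are separated from the rest, so $\theta\mapsto\mathbb M_{S(\theta)}$ is smooth near $\theta^0$ and $S(\theta^0)=S^0$. Apply Lemma A.2(i) with $q=r$ and $G_N=S^0$. This is allowed because $T\ge K+r+3$. For any random $\theta_N\overset p\to\theta^0$ we obtain
$$
\hat\beta(S(\theta_N))-\beta^0=\mathbb E_N\psi_i(S^0)+B(\theta_N-\theta^0)+o_p(N^{-1/2})+o_p(1)\|\theta_N-\theta^0\| . \tag{A.2}
$$
Taking $\theta_N=\hat\theta$ and using (A.1) gives the linear representation.

*Step 3: the limit.* By Lemma A.2(iii), $\zeta_i$ has mean zero and finite variance. We have
$$
\psi_i(S^0)=\chi_i(S^0)(Y_i-\tau)-\beta^0,\qquad D_{ir}\theta^0=\xi_i\wedge(Y_i-\tau)\wedge\omega^0 .
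$$
Since $\chi_i(S^0)X_i=\mathbb I_K$ and $\xi_i\wedge X_ib=0$ for all $b$, we can write $\zeta_i=a(X_i)(Y_i-\tau)-\beta^0$ with $a(X_i)X_i=\mathbb I_K$. Lemma A.2(iii) then gives $\Omega>0$.

Let $U$ be bounded and measurable with respect to $\mathcal C$ and the first $j$ units. Conditional independence, the Lindeberg–Lévy CLT and dominated convergence give, for unconditional expectations and every $b\in\mathbb R^K$,
$$
E\Big[U\exp\Big(\mathrm i\,b'N^{-1/2}\sum_{j<i\le N}\zeta_i\Big)\Big]\to E\big[U\exp(-b'\Omega b/2)\big].
$$
The first $j$ terms are negligible, and such $U$ are dense in $L^1(\mathcal F)$. This proves stable convergence. ∎

**Proof of Proposition 3.1.** Define $\tau$ with $\lambda^0$ in place of $E\lambda_i$, and let $\theta=(1,\tau)$. Then $\|\theta\|\ge1$ and $D_{i0}\theta=\xi_i\wedge H'\mathbf u_i^\dagger$. Thus $0\le\mu_{\min}(\hat A_0)\le\theta'\hat A_0\theta$. Given $\mathcal C$ and the regressors, the cross terms in $\theta'\hat A_0\theta$ have mean zero, so its conditional mean is $O_p(N^{-1})$. By Markov's inequality, $P(\hat r=0)\to1$. On this event $\hat\beta^{FA}=\hat\beta(\{0\})=\hat\beta^{MG}$. ∎

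**Lemma A.1.** *Let Assumptions 3.1–3.2 hold, $T\ge K+2r+2$ and $k\le r$. A nonzero $\theta\in\Lambda^k\times\Lambda^{k+1}$ satisfies $E(D_{ik}\theta|X_i)=0$ a.s. if and only if $k=r$ and $\theta$ is a multiple of $\theta^0$.*

**Lemma A.2.** *Let $T\ge K+q+3$ and $h=N^{-1/5}$. Let $G_N\in\mathcal G_q$ be nonrandom with $G_N\supset S^0$, and let $\hat G\in\mathcal G_q$ be random with $\hat\rho=\rho(\hat G,G_N)\overset p\to0$. Then:*

(i) $\hat\beta(\hat G)-\beta^0=\mathbb E_N\psi_i(G_N)+\mathcal B(\mathbb M_{\hat G})+o_p(N^{-1/2})+o_p(1)\hat\rho$, *where* $\mathcal B(M)=E[\chi_i(G_N)Mg_i]$.

(ii) $\mathbb E_N\|\hat\psi_i(\hat G)-\psi_i(G_N)\|^2=o_p(1)$.

(iii) $E\psi_i(G_N)=0$ *and* $E\|\psi_i(G_N)\|^{5/2}\le C$. *If $a(X_i)X_i=\mathbb I_K$ a.s. and $a(X_i)(Y_i-\tau)$ is square integrable, its variance is at least $c\mathbb I_K$. In particular, $\operatorname{Var}\psi_i(G_N)\ge c\mathbb I_K$.*

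### A.2 Proof of Theorem 3.2

Changing the sign of $\hat\theta$ changes the signs of both $\hat B$ and $\hat\varphi_i$, so we keep the normalization $\hat\theta'\theta^0\ge0$. Applying (A.2) at $\theta_N=\hat\theta\pm N^{-1/4}e_j$ gives $\hat B=B+o_p(1)$.

Write $\kappa$ as a Gaussian Fourier integral and use the Cauchy–Schwarz inequality in $\mathcal H$. This gives
$$
\sup_x\Big\|\frac1N\sum_j\kappa(x,X_j)D_{jr}-\bar D(x)\Big\|\le C\|\hat\Gamma-\Gamma\|=o_p(1).
$$
Also $(\hat A_r+\hat\theta\hat\theta')^+\overset p\to A^++\theta^0\theta^{0\prime}$, and $\bar D(x)\theta^0=0$ by (2.3). Hence
$$
\mathbb E_N\|\hat\varphi_i-\varphi_i\|^2\le o_p(1)\,\mathbb E_N\|D_{ir}\|^2=o_p(1).
$$
Together with Lemma A.2(ii), this shows that $\mathbb E_N\|\hat\zeta_i-\zeta_i\|^2=o_p(1)$. Part (i) follows from the law of large numbers. Given $\mathcal C$, part (ii) follows from the CLT and Slutsky's lemma. The limit does not depend on $\mathcal C$, so the convergence also holds unconditionally. ∎

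### A.3 Proof of Theorem 4.1

It suffices to prove each statement along an arbitrary sequence of DGPs in $\mathcal P(R,L)$. Let $b_N$ and $\Delta_N$ be as in Lemma A.3, with $q=2R$.

*Parts (i) and (iii).* Take an $R$-dimensional $S^1\supset S^0$. Since $b_N$ vanishes on $\mathcal G(S^1)$, we have $J_N(S^1)\le2\Delta_N$. Thus $J_N(\tilde S)\le2\Delta_N+N^{-1/2}$. The space $G^*=\tilde S+S^0$ belongs to $\mathcal G(\tilde S)$ and satisfies $b_N(G^*)=0$. Therefore
$$
\|\tilde\beta-\beta^0\|\le J_N(\tilde S)+\|\hat\beta(G^*)-\beta^0\|\le3\Delta_N+N^{-1/2},
$$
and both parts follow from Lemma A.3. We also obtain
$$
\sup_{G\in\mathcal G(\tilde S)}\|b_N(G)\|\le\Delta_N+J_N(\tilde S)+\|\tilde\beta-\beta^0\|\le6\Delta_N+2N^{-1/2}. \tag{A.3}
$$

*Part (ii).* Let $G_N\in\mathcal G_{2R}$ be nonrandom and contain $S^0$. Apply Lemma A.2 to the second subsample with $\hat G=G_N$, noting that $\mathcal B(\mathbb M_{G_N})=0$. The bounds in its part (iii) justify Lyapunov's CLT for $\ell'\psi_i(G_N)$ and the law of large numbers for its square. Hence $P(\ell'\beta^0\in I(G_N))\to1-\alpha$.

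The sequences of DGPs and subspaces were arbitrary, so this convergence is uniform over DGPs and over $G\in\mathcal G_{2R}$ containing $S^0$. Given the first subsample, $\tilde S^{(1)}+S^0$ is such a subspace, and $I(\tilde S^{(1)}+S^0)\subset CI$. This proves coverage.

Both subsamples have the same function $b_{N'}$. Apply (A.3) to the first subsample and Lemma A.3(i) to the second. Uniformly over $G\in\mathcal G(\tilde S^{(1)})$, the center of $I(G)$ is $\ell'\beta^0+O_p(N^{-1/2})$ and its length is $O_p(N^{-1/2})$. ∎

**Lemma A.3.** *There is a nonrandom function $b_N$ on $\mathcal G_q$, which vanishes whenever $G\supset S^0$, such that $\Delta_N=\sup_{G\in\mathcal G_q}\|\hat\beta(G)-\beta^0-b_N(G)\|$ satisfies the following.*

(i) *If $T\ge K+q+3$ and $h=N^{-1/5}$, then $\Delta_N=O_p(N^{-1/2})$. Moreover, $\sup_{G\in\mathcal G_q}\mathbb E_N\|\hat\psi_i(G)\|^2=O_p(1)$.*

(ii) *If $T=K+q+2$, $q\ge1$ and $h=N^{-1/4}$, then $\Delta_N=O_p(N^{-1/2}\log N)$.*

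### A.4 Proof of Theorem 4.2

Let $p=\max\{n-2R,K\}$, and let $Z_i$ consist of the first $p$ rows of $X_i$. Split the other $n-p$ coordinates into two groups of size at most $R$, with coordinate projections $\Pi_1$ and $\Pi_2$. Let $\varepsilon_i\sim N(0,\mathbb I_n)$ be independent of $X_i$. For a function $b_i=b(X_i)$ with $\|b_i\|\le2$ and a constant vector $a$, consider
$$
\begin{aligned}
P_1:&\quad\beta_i=b_i,&\quad Y_i&=X_ib_i-\Pi_1X_ib_i+\varepsilon_i,\\
P_2:&\quad\beta_i=0,&\quad Y_i&=a+\Pi_2X_ib_i+\varepsilon_i .
\end{aligned}
$$
After the mean of the factor term is moved into $\tau$, each DGP has the form (2.1) with $r\le R$. Each arises from (1.1) with $\mathbf x_i=HX_i$ and $\mathbf y_i=HY_i$. Since $V_i\le C(1+\|X_i\|+\|\varepsilon_i\|)$ for both designs below, they belong to $\mathcal P(R,L_0)$ for some $L_0$ depending only on $(T,K)$.

The two average slopes differ by $Eb_i$. The two conditional means of $Y_i$ differ by $((Z_ib_i)',0)'-a$.

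(i) Here $p=K$. Let $X_i$ be uniform on the ball of radius $1/4$ around $(\mathbb I_K,0)'$, and take $b_i=Z_i^{-1}e_1$ and $a=e_1$. The two distributions of the data coincide. Since $\|b_i-e_1\|\le1/3$, we have $Eb_i\ne0$.

(ii) Let $X_i$ have independent standard normal entries, and take $a=0$. The Kullback–Leibler divergence between the two samples is $NE\|Z_ib_i\|^2/2$. If this is at most $1/4$, Pinsker's inequality bounds the total variation distance by $1/2$. Any estimator then has error at least $\|Eb_i\|/2$ with probability at least $1/4$ under one of the two DGPs.

For $T\ge K+2R+3$, the choice $b_i=(2pN)^{-1/2}e_1$ gives the result.

For $T=K+2R+2$ we have $p=K+1$. Regress the first column of $Z_i$ on the other columns, obtaining coefficients $\gamma_i$ (absent if $K=1$) and residual sum of squares $w_i$. Then $w_i$ has density $e^{-w/2}/2$ and is independent of $\gamma_i$. With $\epsilon=(N\log N)^{-1/2}$, take
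$$
b_i=\frac{\epsilon}{w_i}\,(1,-\gamma_i')'\,\mathbf 1\{\epsilon\le w_i\le1,\ \|\gamma_i\|\le1\}.
$$
Then $\|b_i\|\le\sqrt2$, $\|Z_ib_i\|^2=\epsilon\,e_1'b_i$, and
$$
E(e_1'b_i)=\epsilon\,P(\|\gamma_i\|\le1)\int_\epsilon^1\frac{e^{-w/2}}{2w}\,dw .
$$
For $N\ge3$ we have $\frac12\log N\le\log(1/\epsilon)\le\log N$. So $E(e_1'b_i)$ is at least a constant multiple of $\sqrt{\log N/N}$, while the divergence is at most $N\epsilon^2(\log N)/4=1/4$. ∎

## B Proofs of the Technical Lemmas

### B.1 Proof of Lemma A.1

We use a standard fact. For nonzero $\eta\in\Lambda^j$, the subspace $\{x:x\wedge\eta=0\}$ has dimension at most $j$. If its dimension is $j$, then $\eta$ is a multiple of the product of a basis of it. To see this, extend a basis of the subspace to a basis of $\mathbb R^n$. Every monomial in the expansion of $\eta$ must contain all basis vectors of the subspace.

**Lemma B.1.** *Let $U\subset\Lambda^j$ be a subspace of dimension $u$, with $j+u+K-1\le n$. For Lebesgue-almost every $(x_1,\dots,x_K)$, the map $\eta\mapsto x_1\wedge\dots\wedge x_K\wedge\eta$ is injective on $U$.*

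*Proof.* We may assume $u\ge1$. For $K=1$, consider the semialgebraic set
$$
\{(\eta,x):\eta\in U,\ \|\eta\|=1,\ x\wedge\eta=0\}.
$$
It lies over a sphere of dimension $u-1$, with fibers of dimension at most $j$. Its dimension, and hence that of its projection on $x$, is at most $u-1+j<n$ (van den Dries, 1998, Chapter 4). The projection is therefore a null set.

For $K>1$, the case just proved shows that $x_K\wedge\cdot$ is injective on $U$ for almost every $x_K$. Apply the induction hypothesis to $x_K\wedge U\subset\Lambda^{j+1}$ and use Fubini's theorem. ∎

**Proof of Lemma A.1.** Sufficiency is (2.3). For necessity, fix $\theta=(\omega,\nu)\ne0$ and suppose that
$$
E(D_{ik}\theta|X_i)=\xi_i\wedge\{g_i\wedge\omega+(\tau\wedge\omega-\nu)\}=0\quad\text{a.s.}
$$
The term in braces lies in the nonrandom space
$$
U=S^0\wedge\omega+\operatorname{span}\{\tau\wedge\omega-\nu\}\subset\Lambda^{k+1},
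$$
whose dimension is at most $r+1$. Since $(k+1)+(r+1)+K-1\le n$ and $X_i$ has a density, Lemma B.1 shows that the term in braces is zero a.s.

Taking expectations gives $\nu=\tau\wedge\omega$. Hence $\omega\ne0$ and $g_i\wedge\omega=0$ a.s. By minimality, $S^0\subset\{x:x\wedge\omega=0\}$. The fact above forces $k=r$ and makes $\omega$ a multiple of $\omega_*$. ∎

### B.2 Moment and empirical process bounds

Put $m=T-K-q$. Let $z_i^0(G)$ stack the entries of $W_i(G)$, the entries of $M_i(G)$ and the number $1$. For $0<t\le1$, define
$$
z_i^t(G)=d(s_i(G)/t)\,z_i^0(G),\qquad z_i(G)=d_i(G)\,z_i^0(G).
$$
Then $\|z_i^0\|\le C(1+1/s_i)$ and $\|z_i^t\|\le C/t$, and $z_i^t(G)$ is continuous in $G$.

**Lemma B.2.** *For $G,G'\in\mathcal G_q$:*

(i) *$EV_i^4\le C$. If $m\ge1$, then $E[V_i^4\mathbf 1\{s_i(G)\le t\}]\le Ct^m$ for all $t>0$.*

(ii) *If $m\ge2$, then $E[M_i(G)]\ge c\,\mathbb M_G$.*

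(iii) *If $m\ge3$, then $E[V_i^2\|z_i^0(G)-z_i^0(G')\|^2]\le\varpi(\rho(G,G'))$. Here $\varpi$ is nondecreasing, $\varpi(0+)=0$, and $\varpi$ depends only on $(T,K,L)$.*

*Proof.* (i) Let $\mu$ be the finite measure with density $(1+\|x\|)^{-nK-1}$ on $\mathbb R^{n\times K}$. By Assumption 3.2(i), it suffices to bound $\mu\{s(G)\le t\}$.

If $s(G)\le t$, some unit vector $b$ has $\|\mathbb M_Gxb\|\le t$, and some coordinate has $|b_j|\ge K^{-1/2}$. Column $j$ of $x$ is then within $\sqrt Kt$ of the span of $G$ and the other columns. That span has codimension at least $n-q-K+1=m$.

Fix the other columns, and rotate column $j$ so that $m$ of its coordinates are confined to a ball of radius $\sqrt Kt$. The density of $\mu$ is rotation invariant, and it increases when those coordinates are set to zero. The resulting function is integrable over the other $nK-m$ coordinates. Summing over $j$ gives $\mu\{s(G)\le t\}\le Ct^m$.

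(ii) Let $v\perp G$ be a unit vector and let $G_v=G+\operatorname{span}\{v\}$. Compute in two ways the volume spanned by an orthonormal basis of $G$, the vector $v$ and the columns of $X_i$:
$$
\det(X_i'\mathbb M_GX_i)\,\|M_i(G)v\|^2=\det(X_i'\mathbb M_{G_v}X_i).
$$
Hence $v'M_i(G)v\ge\{s_i(G_v)/\|X_i\|\}^{2K}$. Part (i), applied with $q+1$, gives $P(s_i(G_v)\le t)\le Ct$ for $t\le1$. Also $P(\|X_i\|>a)\le C/a$. So $v'M_i(G)v$ exceeds a positive constant with probability at least $1/2$. Since $M_i(G)$ vanishes on $G$, the claim follows.

(iii) If $G_j\to G$, then $z^0(G_j)\to z^0(G)$ at every $x$ with $s(G)>0$, and hence $\mu$-almost everywhere. The proof of (i) shows that $\int\|z^0(G)\|^{5/2}d\mu$ is bounded over $\mathcal G_q$. By Vitali's theorem, $G\mapsto z^0(G)$ is continuous into $L^2(\mu)$. It is uniformly continuous by compactness. Now apply Assumption 3.2(i). ∎

Summing the bound in part (i) over dyadic ranges of $s_i$ gives, uniformly in $G\in\mathcal G_q$,
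$$
\begin{aligned}
m\ge3:&\quad E[(V_i\|z_i^0\|)^{5/2}]\le C,&\quad &E[V_i^2\|z_i^t-z_i^0\|^2]\le Ct;\\
m=2:&\quad E[V_i\|z_i^0\|]\le C,&\quad &E[V_i^2\|z_i^t\|^2]\le C\log(2/t).
\end{aligned} \tag{B.1}
$$
In both cases $E[(1-d_i)V_i]\le Ch^m$.

Let $\mathbb G_N=\sqrt N(\mathbb E_N-E)$. We use Corollary 5.1 of Chernozhukov, Chetverikov and Kato (2014). Suppose that a pointwise measurable class $\Phi$ has envelope $\bar\phi$, and that for every finitely discrete $Q$ and $0<\epsilon\le1$ its $L^2(Q)$ covering number at radius $\epsilon\|\bar\phi\|_{Q,2}$ is at most $(a_0/\epsilon)^{v_0}$, where $a_0\ge e$ and $v_0\ge1$. If $\sup_\Phi E\phi^2\le\sigma^2\le\|\bar\phi\|_2^2$, then, up to a universal constant,
$$
E\sup_\Phi|\mathbb G_N\phi|\lesssim\sigma\sqrt{l}+N^{-1/2}\big\|\max_{i\le N}\bar\phi_i\big\|_2\,l,\qquad l=v_0\log(a_0\|\bar\phi\|_2/\sigma).
$$

Our classes consist of products $a(X_i;G)v_i$ or $a(X_i;G)V_i^2$. Here $v_i$ is any entry of $(1,\beta_i',g_i',\varepsilon_i')$, and $a$ is continuous in $G$ with $|a|\le1$. Continuity gives pointwise measurability. In every application, $a$ is one of finitely many semialgebraic functions of $x$, $\mathbb M_G$ and auxiliary parameters such as $t$. Such families are VC-subgraph, with an index that depends only on $(T,K)$ (van den Dries, 1998, Chapter 5). The covering bound therefore holds with envelope $V_i$ or $V_i^2$ (van der Vaart and Wellner, 1996, Lemma 2.6.18 and Theorem 2.6.7).

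Since $\|\max_iV_i\|_2\le(NEV_i^4)^{1/4}$, whenever $\sup_GE[a^2V_i^2]\le\sigma^2\le1$ we have
$$
E\sup_G|\mathbb G_N[av_i]|\le C\big\{\sigma\sqrt{\log(2/\sigma)}+N^{-1/4}\log(2/\sigma)\big\}. \tag{B.2}
$$
Taking $\sigma$ equal to the norm of the envelope gives, with no variance condition,
$$
E\sup_G|\mathbb G_N[av_i]|+E\sup_G|\mathbb G_N[aV_i^2]|\le C. \tag{B.3}
$$

**Lemma B.3.** *Suprema are over $G\in\mathcal G_q$. In parts (i) and (ii), let $m\ge3$ and $h=N^{-1/5}$.*

(i) $\sup_G\|\mathbb G_N[z_i(G)v_i]\|=O_p(1)$ *and* $\sup_G\mathbb E_N[V_i^2\|z_i(G)\|^2]=O_p(1)$.

(ii) *For nonrandom $G_N\in\mathcal G_q$ and $\delta_N\to0$, put $\breve z_i(G)=z_i(G)-z_i^0(G_N)$. Then*
$$
\sup_{\rho(G,G_N)\le\delta_N}\Big\{\|\mathbb G_N[\breve z_i(G)v_i]\|+(\mathbb E_N+E)\big[V_i^2\|\breve z_i(G)\|^2\big]\Big\}=o_p(1).
$$

(iii) *If $m=2$, $q\ge1$ and $h=N^{-1/4}$, then $\sup_G\|\mathbb G_N[z_i(G)v_i]\|=O_p(\log N)$.*

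*Proof.* The subspace $\{0\}$ is isolated in $\mathcal G_q$, and $z_i=z_i^0$ there. Since $T-K\ge3$ in all parts, the claims at that point follow from (B.1) with $q=0$ and the Chebyshev and Markov inequalities. At every other point, $z_i=z_i^h$.

(i) The difference $z_i^t-z_i^{2t}$ is bounded by $C/t$ and vanishes unless $s_i\le4t$. Apply (B.2) to the entries of $ct(z_i^t-z_i^{2t})$. For small $c$, Lemma B.2(i) allows $\sigma^2=t^3$. Thus
$$
E\sup_G\|\mathbb G_N[(z_i^t-z_i^{2t})v_i]\|\le C\big\{\sqrt{t\log(2/t)}+N^{-1/4}t^{-1}\log(2/t)\big\}.
$$
Fix $\epsilon\in(0,1]$. For large $N$, choose an integer $J\ge0$ with $t_N=2^Jh\in(\epsilon/2,\epsilon]$. Summing over $t=h,2h,\dots,t_N/2$ gives
$$
E\sup_G\|\mathbb G_N[(z_i^h-z_i^{t_N})v_i]\|\le C\sqrt{\epsilon\log(2/\epsilon)}+CN^{-1/20}\log N. \tag{B.4}
$$
The first claim follows by taking $\epsilon=1$ and applying (B.3) to $cz_i^{t_N}$. For the second, apply (B.3) to $ch^2\|z_i^h\|^2$. It shows that $\mathbb E_N[V_i^2\|z_i^h\|^2]$ is uniformly within $O_p(h^{-2}N^{-1/2})=o_p(1)$ of its mean, which is bounded by (B.1).

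(ii) Write
$$
\breve z_i(G)=\{z_i^h(G)-z_i^{t_N}(G)\}+\{z_i^{t_N}(G)-z_i^{t_N}(G_N)\}+\{z_i^{t_N}(G_N)-z_i^0(G_N)\}.
$$
The first term is covered by (B.4). The second is bounded by $C/\epsilon$. By (B.1) and Lemma B.2(iii), its $V_i^2$-weighted second moment is at most $C\{\epsilon+\varpi(\delta_N)\}$. For large $N$, we can therefore apply (B.2) to $c\epsilon$ times this term, with $\sigma^2=\epsilon^3$. The third term involves no supremum, and its weighted second moment is at most $C\epsilon$. Altogether,
$$
\limsup_NE\sup_{\rho(G,G_N)\le\delta_N}\|\mathbb G_N[\breve z_i(G)v_i]\|\le C\sqrt{\epsilon\log(2/\epsilon)},
$$
and we let $\epsilon\to0$.

Next, $E[V_i^2\|\breve z_i(G)\|^2]\le C\{h+\varpi(\delta_N)\}$. For the sample version, split $\breve z_i(G)$ into $z_i^h(G)-z_i^h(G_N)$ and $z_i^h(G_N)-z_i^0(G_N)$. Both have weighted second moments tending to zero uniformly. For the first, the sample moment is uniformly within $O_p(h^{-2}N^{-1/2})$ of its mean by (B.3). For the second, use Markov's inequality.

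(iii) Apply (B.2) to the entries of $chz_i^h$. By (B.1), we may take $\sigma^2=h^2\log N$. The resulting bound is $C(\log N+h^{-1}N^{-1/4}\log N)$, which is $O(\log N)$. ∎

### B.3 Proofs of Lemmas A.2 and A.3

In each case covered by the two lemmas, Lemma B.3 and $E(1-d_i)\le Ch^m$ give $\sup_G\|\bar M(G)-E[M_i(G)]\|=o_p(1)$. Also $\bar M=\mathbb M_G\bar M\mathbb M_G$. By Lemma B.2(ii), with probability approaching one we have $\bar M(G)\ge c\,\mathbb M_G$ for all $G\in\mathcal G_q$. We work on this event.

There $\bar M^+\bar M=\mathbb M_G$, and
$$
\bar M^+=(\bar M+\mathbb I_n-\mathbb M_G)^{-1}-(\mathbb I_n-\mathbb M_G)
$$
is a bounded Lipschitz function of $(\bar M,\mathbb M_G)$. The definitions give $\hat\beta(G)=\mathbb E_N[\hat\chi_iY_i]$, together with
$$
\hat\chi_iX_i=d_i\mathbb I_K,\qquad\hat\chi_i=\hat\chi_i\mathbb M_G,\qquad\mathbb E_N\hat\chi_i=0 .
$$
Substituting (2.1), we obtain two identities that do not involve $\tau$:
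$$
\hat\beta(G)=\mathbb E_N[d_i\beta_i]+\mathbb E_N[\hat\chi_i\varepsilon_i]+\mathbb E_N[\hat\chi_i\mathbb M_Gg_i], \tag{B.5}
$$
$$
\hat\psi_i(G)=d_i\beta_i-\hat\beta(G)+\hat\chi_i\big\{\varepsilon_i+\mathbb M_Gg_i-\bar M^+\mathbb E_N[d_jM_j(\varepsilon_j+\mathbb M_Gg_j)]\big\}. \tag{B.6}
$$

**Proof of Lemma A.2.** Choose $\delta_N\to0$ with $P(\hat\rho\le\delta_N)\to1$. Quantities with hats or bars, and $d_i$, are evaluated at $\hat G$, while $\chi_i$ is evaluated at $G_N$. By Lemma B.3(ii) and Chebyshev's inequality,
$$
\bar W\bar M^+-E[W_i(G_N)]\,E[M_i(G_N)]^+=o_p(1),
$$
and the second matrix is bounded. Another use of Lemma B.3(ii) gives
$$
\mathbb E_N[V_i^2\|\hat\chi_i-\chi_i\|^2]=o_p(1),\qquad\mathbb E_N[V_i^2(1-d_i)^2]=o_p(1). \tag{B.7}
$$

(i) We treat the three terms of (B.5) in turn. The last coordinate in Lemma B.3(ii), with $h^3=o(N^{-1/2})$, gives $\mathbb E_N[d_i\beta_i]=\mathbb E_N\beta_i+o_p(N^{-1/2})$.

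For each nonrandom $G$, $\breve z_i(G)\otimes\varepsilon_i$ has mean zero. Hence Lemma B.3(ii) gives
$$
\mathbb E_N[z_i(\hat G)\otimes\varepsilon_i]=\mathbb E_N[z_i^0(G_N)\otimes\varepsilon_i]+o_p(N^{-1/2})=O_p(N^{-1/2}).
$$
Combined with the convergence of $\bar W\bar M^+$, this yields $\mathbb E_N[\hat\chi_i\varepsilon_i]=\mathbb E_N[\chi_i\varepsilon_i]+o_p(N^{-1/2})$.

Finally, $\mathbb M_{\hat G}g_i=(\mathbb M_{\hat G}-\mathbb M_{G_N})g_i$, because $g_i\in G_N$. By (B.7) and Chebyshev's inequality, $\mathbb E_N[\hat\chi_i\otimes g_i]-E[\chi_i\otimes g_i]=o_p(1)$. The last term of (B.5) is therefore $\mathcal B(\mathbb M_{\hat G})+o_p(1)\hat\rho$.

(ii) In (B.6), $\|\mathbb M_{\hat G}g_i\|\le\hat\rho V_i$, and the inner average is $o_p(1)$ by the proof of (i). Part (i) also gives $\hat\beta(\hat G)=\beta^0+o_p(1)$. The claim follows from (B.7).

(iii) The mean is zero by (2.1). The moment bound follows from (B.1) and Lemma B.2(ii). If $a(X_i)X_i=\mathbb I_K$, then $\|a(X_i)'b\|\ge\|b\|/\|X_i\|$ for every $b\in\mathbb R^K$. By Assumption 3.2(ii),
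$$
\operatorname{Var}\{b'a(X_i)(Y_i-\tau)\}\ge L^{-1}E\|a(X_i)'b\|^2\ge L^{-1}\|b\|^2E\|X_i\|^{-2}\ge c\|b\|^2 .
$$
The last step uses $P(\|X_i\|>t)\le C/t$. Taking $a(X_i)=\chi_i(G_N)$ gives the final claim. ∎

**Proof of Lemma A.3.** Define
$$
b_N(G)=E[d_iW_ig_i]-E[d_iW_i]\,E[d_iM_i]^+E[d_iM_ig_i].
$$
It vanishes when $G\supset S^0$, since then $W_ig_i=0$ and $M_ig_i=0$.

By (B.5), $\hat\beta(G)$ is a polynomial in $\bar M^+$ and the averages $\mathbb E_N[z_i(G)v_i]$. The means of these averages are bounded by (B.1), and $E[d_iM_i]\ge c\,\mathbb M_G$ for large $N$. Replacing each average by its mean turns $\hat\beta(G)$ into $E[d_i\beta_i]+b_N(G)$. Hence, with probability approaching one,
$$
\Delta_N\le CN^{-1/2}\max_v\sup_G\|\mathbb G_N[z_i(G)v_i]\|+Ch^m,
$$
where the maximum is over the finitely many choices of $v_i$. Both rates follow from Lemma B.3(i) and (iii).

In case (i), (B.6) also gives $\|\hat\psi_i(G)\|\le O_p(1)\,V_i\{1+\|z_i(G)\|\}$, with the $O_p(1)$ factor free of $i$ and $G$. The remaining claim follows from Lemma B.3(i). ∎
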